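\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\be}{{\boldsymbol{\beta}}}
\newcommand{\ga}{{\boldsymbol{\gamma}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
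\DeclareMathOperator{\rank}{rank}

\title{An elementary proof of the rank-two optimality criterion\\ for the real moment-HSOS hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Wang and Magron on complex polynomial optimization with real coefficients. The theorem says that, under a sphere constraint, a flat optimal moment matrix of rank two certifies global optimality and yields two minimizers that are either real or conjugate. We reduce the problem to one variable and obtain the two alternatives from the two signs of a vector in a Euclidean plane. The proof needs no shift operators and no triangularization or diagonalization of matrices. It also replaces flatness by a bound on the order, and it gives the minimizers explicitly in both cases.
\end{abstract}

\section{Introduction}
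Consider the complex polynomial optimization problem
\begin{equation}\label{cpop}
f_{\min}:=\begin{cases}
\inf\limits_{\z\in\C^n} &f(\z,\overline{\z})\\
\ \ \mathrm{s.t.}&g_i(\z,\overline{\z})\ge0,\quad i=1,\ldots,m,\\
&h_i(\z,\overline{\z})=0,\quad i=1,\ldots,l,
\end{cases}\tag{CPOP}
\end{equation}
whose data are real-valued polynomials in $\z=(z_1,\ldots,z_n)$ and $\overline{\z}$. Throughout, we assume that their coefficients are real.

Josz and Molzahn \cite{JM} adapted Lasserre's semidefinite relaxations \cite{Las} to complex variables, obtaining the moment-Hermitian-sum-of-squares (moment-HSOS) hierarchy. To certify that a relaxation is exact from a moment matrix of rank greater than one, they require flatness together with joint hyponormality \cite[Proposition 4.1]{JM}. Wang and Magron \cite{WM} showed that real pseudo-moments suffice when the coefficients are real. Their main theorem \cite[Theorem 4.3]{WM} dispenses with hyponormality when the rank is two and a sphere constraint is present. It is restated as Corollary \ref{cor:WM} below.

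The proof in \cite{WM} follows the operator method of \cite{JM}, as does the later criterion in \cite[Theorem 3.8]{Wang}. One constructs shift operators $T_1,\ldots,T_n$, proves that they commute, diagonalizes them in a common orthonormal basis, and reads off a measure. In \cite{WM} the diagonalization is deduced from the relation $\sum_iT_i^{\intercal}T_i=RI_2$ by a case analysis of equations in the $4n$ matrix entries. That step can be replaced by a theorem of Fraas \cite{Fra}: commuting matrices with $\sum_iT_i^*T_i=I$ are normal. (This also follows from Athavale's theorem that spherical isometries are subnormal \cite{Ath}.) Fraas argues with completely positive maps, and Chirvasitu \cite{Chi} gave a shorter proof by simultaneous triangularization and a Jordan--H\"older argument. The operator method combined with Chirvasitu's argument is the simplest earlier route to the theorem that we know.

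In this paper, we bypass both the operators and the normality theorem. The proof rests on two observations. (1) Rank two confines the variables to a line $\z=\ba+w\bb$. If $\ba$ is the point of this line nearest to the origin and $\bb$ is suitably scaled, the sphere constraint becomes $|w|^2=1$. (2) In the plane spanned by $1$ and $w$, the vector $w^2$ is then either $1$ or the mirror image of $1$ in the axis $w$. Each possibility is a quadratic equation for $w$, and its roots give the two minimizers.

Several ingredients are borrowed. Lemma \ref{lem:real} and the derivation of \eqref{eq:mult} from the sphere constraint come from \cite{WM}, and we reprove both. Computing modulo the kernel of a moment matrix goes back to Curto and Fialkow \cite{CF}, and testing constraints against interpolation polynomials is as in Laurent \cite{Lau}. The one-variable problem that we reach is a $3\times3$ case of the Carath\'eodory--Fej\'er decomposition of Toeplitz matrices \cite{GS}. Our contribution is the reduction to that case, which is small enough to settle by hand. No result from these sources is assumed.

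\section{Notation and preliminaries}
Let $[n]:=\{1,\ldots,n\}$, let $\ii$ be the imaginary unit, and let $\e_1,\ldots,\e_n$ be the coordinate vectors of $\R^n$. We write $\cP_k$ for the complex polynomials of degree at most $k$ in $\z$ alone. A polynomial is called \emph{real} if its coefficients are real. For $F=\sum F_{\be,\ga}\z^{\be}\overline{\z}^{\ga}$, we put $d^F:=\max\{|\be|,|\ga|:F_{\be,\ga}\ne0\}$ and abbreviate $F(\bu,\overline{\bu})$ to $F(\bu)$. Let
\[
d:=\max\{d^{g_1},\ldots,d^{g_m},d^{h_1},\ldots,d^{h_l}\},\qquad d_K:=\max\{2,d\}.
\]
We say that \eqref{cpop} has a \emph{sphere constraint} if one of its equations is $|z_1|^2+\cdots+|z_n|^2=R$ with $R>0$. In that case $d\ge1$.

\subsection{The complex moment relaxation}
A sequence $\y=(y_{\be,\ga})$ with $y_{\ga,\be}=\overline{y}_{\be,\ga}$ defines a linear functional by $L_{\y}(\z^{\be}\overline{\z}^{\ga}):=y_{\be,\ga}$. For a real-valued polynomial $g$, the \emph{localizing matrix} $\M_k(g\y)$ is the matrix, in the monomial basis, of the Hermitian form
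\[
(p,q)\mapsto L_{\y}(g\,p\,\overline{q}),\qquad p,q\in\cP_k.
\]
The choice $g=1$ gives the \emph{moment matrix} $\M_k(\y)$. For $r\ge\max\{d^f,d\}$, the relaxation of order $r$ is
\begin{equation}\label{cmom}
\theta_r:=\begin{cases}
\inf\limits_{\y}& L_{\y}(f)\\
\mathrm{s.t.}&\M_{r}(\y)\succeq0,\quad y_{\mathbf0,\mathbf0}=1,\\
&\M_{r-d^{g_i}}(g_i\y)\succeq0,\quad i\in[m],\\
&\M_{r-d^{h_i}}(h_i\y)=0,\quad i\in[l].
\end{cases}\tag{CMom-$r$}
\end{equation}

\section{The real moment relaxation}
Let (RMom-$r$) be the program \eqref{cmom} restricted to real sequences $\y$, and let $\eta_r$ be its value. As observed in \cite[Theorem 3.3]{WM}, the restriction does not change the bound.

\begin{lemma}\label{lem:real}
We have $\eta_r=\theta_r\le f_{\min}$.
\end{lemma}
\begin{proof}
Evaluation at a feasible point of \eqref{cpop} is feasible for \eqref{cmom}, so $\theta_r\le f_{\min}$. Since the data are real, replacing $\y$ by its real part replaces each matrix in \eqref{cmom} by its real part. This preserves the constraints and the real number $L_{\y}(f)$. Hence $\eta_r=\theta_r$.
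\end{proof}

\section{Certifying global optimality and recovering minimizers}
Assume that \eqref{cpop} has a sphere constraint. Fix a feasible solution $\y$ of (RMom-$r$) and an integer $t$ with $2\le t\le r$ and $\rank\M_t(\y)=2$. For $p,q\in\cP_t$, put
\[
\ip{p}{q}:=L_{\y}(p\,\overline{q}),\qquad \|p\|:=\ip{p}{p}^{1/2},
\]
and write $p\equiv q$ when $\|p-q\|=0$. By the Cauchy--Schwarz inequality, $\ip{p}{q}$ depends only on the congruence classes of $p$ and $q$. As $\M_t(\y)$ is real of rank two, the classes of real polynomials form a Euclidean plane $E$, in which $\|1\|=1$.

The sphere constraint gives
\begin{equation}\label{eq:sphere}
\sum_{i=1}^n\ip{z_ip}{z_iq}=R\,\ip{p}{q},\qquad p,q\in\cP_{t-1}.
\end{equation}
In particular, $\|p\|=0$ forces $\|z_ip\|=0$ for all $i$. So congruences can be multiplied:
\begin{equation}\label{eq:mult}
p\equiv q\ \Longrightarrow\ \ell p\equiv\ell q,\qquad p,q\in\cP_{t-1},\ \ell\in\cP_1.
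\end{equation}

We first reduce to one variable and find the equation that it satisfies.

\begin{proposition}\label{prop:line}
There are $\ba,\bb\in\R^n$ and a real $w\in\cP_1$, not congruent to a constant, such that:
\begin{enumerate}[(1)]
\item $z_i\equiv a_i+b_iw$ for $i\in[n]$, and $w(\ba+s\bb)=s$ for $s\in\C$;
\item $\ip{wp}{wq}=\ip{p}{q}$ for $p,q\in\cP_1$;
\item $(w-s_1)(w-s_2)\equiv0$ for two distinct numbers $s_1,s_2$ of modulus one, which are either $\pm1$ or conjugate to each other.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) If every $z_i$ were congruent to a constant, then by \eqref{eq:mult} so would be every monomial in $\cP_t$, and the rank would be one. Take for $w$ a variable $z_k$ that is not. Then $1,w$ is a basis of $E$, and expanding the $z_i$ in it gives (1), with $a_k=0$ and $b_k=1$.

Property (1) survives the substitutions
\[
(w,\ba)\mapsto(w+\tau,\ \ba-\tau\bb),\qquad (w,\bb)\mapsto(w/\sigma,\ \sigma\bb)\qquad(\tau\in\R,\ \sigma>0).
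\]
We use the first to arrange $\ba^{\intercal}\bb=0$, and then the second to arrange $\|w\|=1$.

(2) For $p\in\cP_1$, (1) and \eqref{eq:mult} give $z_ip\equiv a_ip+b_iwp$. Insert this into \eqref{eq:sphere}. The cross terms vanish because $\ba^{\intercal}\bb=0$, leaving
\[
|\bb|^2\ip{wp}{wq}=(R-|\ba|^2)\ip{p}{q},\qquad p,q\in\cP_1.
\]
The case $p=q=1$ shows that $R-|\ba|^2=|\bb|^2$, which is nonzero. This proves (2).

(3) Let $c:=\ip{w}{1}$. Since $1$ and $w$ are independent unit vectors of $E$, we have $-1<c<1$. By (2), $\|w^2\|=1$ and $\ip{w^2}{w}=c$. Thus $w^2-cw$ and $1-cw$ are both orthogonal to $w$, and both have length $\sqrt{1-c^2}$. As $E$ is a plane,
\[
w^2-cw\equiv\pm(1-cw).
\]
The plus sign gives $w^2-1\equiv0$, with roots $\pm1$. The minus sign gives $w^2-2cw+1\equiv0$, with roots $c\pm\ii\sqrt{1-c^2}$.
\end{proof}

The main theorem follows by interpolating at the two roots.

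\begin{theorem}\label{thm:main}
Let \eqref{cpop} have a sphere constraint, and let $\y$ be optimal for {\rm(RMom-$r$)}. Assume that $\rank\M_t(\y)=2$ for some $t$ with $\max\{d^f,d+1\}\le t\le r$. Then $\theta_r=\eta_r=f_{\min}$, and the points
\[
\bu_1:=\ba+s_1\bb,\qquad \bu_2:=\ba+s_2\bb
\]
are distinct global minimizers of \eqref{cpop}. They are either both real or conjugate to each other.
\end{theorem}
\begin{proof}
Proposition \ref{prop:line} applies because $t\ge d+1\ge2$. The last assertion is immediate from (3). Put
\[
\ell_1:=\frac{w-s_2}{s_1-s_2},\qquad \ell_2:=\frac{w-s_1}{s_2-s_1},\qquad \lambda_j:=\|\ell_j\|^2.
\]
By (1), $\ell_j$ equals $1$ at $\bu_j$ and $0$ at the other point, so $\bu_1\ne\bu_2$. Also $\lambda_j>0$, since $w$ is not congruent to a constant.

By (3), $w\ell_j\equiv s_j\ell_j$. Hence (2) gives $\ip{\ell_1}{\ell_2}=s_1\overline{s}_2\ip{\ell_1}{\ell_2}$, and so $\ip{\ell_1}{\ell_2}=0$. Moreover, $z_i\ell_j\equiv(a_i+s_jb_i)\ell_j$ by (1) and \eqref{eq:mult}. Starting from $1=\ell_1+\ell_2$ and multiplying by one variable at a time, as \eqref{eq:mult} allows, we obtain
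\[
p\equiv p(\bu_1)\,\ell_1+p(\bu_2)\,\ell_2
\]
for every monomial $p\in\cP_t$. Taking inner products of two such congruences and extending linearly yields
\begin{equation}\label{eq:atoms}
L_{\y}(F)=\lambda_1F(\bu_1)+\lambda_2F(\bu_2)\qquad\text{whenever } d^F\le t.
\end{equation}

Since $d+1\le t\le r$, both \eqref{eq:atoms} and the localizing constraints apply to $g_i|\ell_j|^2$ and $h_i|\ell_j|^2$. They give
\[
\lambda_j\,g_i(\bu_j)=L_{\y}(g_i|\ell_j|^2)\ge0,\qquad \lambda_j\,h_i(\bu_j)=L_{\y}(h_i|\ell_j|^2)=0,
\]
so $\bu_1$ and $\bu_2$ are feasible. Finally, $\lambda_1+\lambda_2=L_{\y}(1)=1$, and by Lemma \ref{lem:real},
\[
f_{\min}\le\lambda_1f(\bu_1)+\lambda_2f(\bu_2)=L_{\y}(f)=\eta_r=\theta_r\le f_{\min}.
\]
Equality holds throughout. As both weights are positive, $f(\bu_1)=f(\bu_2)=f_{\min}$.
\end{proof}

\begin{corollary}[{Wang and Magron \cite[Theorem 4.3]{WM}}]\label{cor:WM}
Let \eqref{cpop} have a sphere constraint, and let $\y$ be optimal for {\rm(RMom-$r$)} with $\rank\M_r(\y)=\rank\M_{r-d_K}(\y)=2$. Then $\theta_r=f_{\min}$, and $\y$ yields two global minimizers that are either both real or conjugate to each other.
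\end{corollary}
\begin{proof}
The matrix $\M_0(\y)$ is $1\times1$, so $r\ge d_K+1\ge d+1$. Apply Theorem \ref{thm:main} with $t=r$.
\end{proof}

\begin{remark}
The variants in \cite[Theorem 4.4 and Remark 4.5]{WM} are covered too. Theorem \ref{thm:main} already allows $t<r$. The sphere constraint entered only through \eqref{eq:sphere}, and under the constraints $|z_i|^2=1$, $i\in[n]$, that identity holds with $R=n$ by summation.
\end{remark}

\begin{remark}
Proposition \ref{prop:line} shows that $\rank\M_1(\y)=2$. Thus, in rank two, the flatness condition $\rank\M_t(\y)=\rank\M_{t-d_K}(\y)$ says only that $t\ge d_K+1$. For $d\ge2$, our hypothesis is therefore equivalent to that of \cite[Remark 4.5]{WM}. For $d=1$ it is weaker, since it admits $t=2$.
\end{remark}

The minimizers can be read from $\y$ without computing $w$. Define $\bx\in\R^n$ and $S\in\R^{n\times n}$ by
\[
x_i:=y_{\e_i,\mathbf0},\qquad S_{ij}:=y_{\e_i,\e_j}-x_ix_j.
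\]
Proposition \ref{prop:line}(1) gives $\bx=\ba+c\bb$ and $S=\bv\bv^{\intercal}$, where $\bv:=\sqrt{1-c^2}\,\bb$. So $\M_1(\y)$ determines $\bx$, and it determines $\bv$ up to sign. In the conjugate case the minimizers are $\bx\pm\ii\bv$, which recovers the extraction procedure of \cite{WM}. In the real case they are $\ba\pm\bb$, the two points where the real line $\bx+\R\bv$ meets the sphere. To tell the cases apart, choose $k$ with $v_k\ne0$. By \eqref{eq:atoms}, the number $y_{\e_k,\e_k}-y_{2\e_k,\mathbf0}$ equals $0$ in the real case and $2v_k^2$ in the conjugate case.

\begin{example}
The bound $t\ge d+1$ cannot be lowered to $t\ge d$. Let $n=1$ and $r=2$, and minimize $f=-z^2-\overline{z}^2$ subject to $|z|^2=1$. The identity
\[
f+2=|1-z^2|^2+(1+|z|^2)(1-|z|^2)
\]
shows that $\eta_2\ge-2$. This value is attained by the moment sequence $\y$ of the uniform probability measure on $\{1,-1\}$, for which $\rank\M_2(\y)=2$. Here $d=1$, and Theorem \ref{thm:main} certifies the minimizers $\pm1$.

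Now add the constraint $h:=(z+\overline{z})|z|^2=0$, so that $d=2$. The relaxation of order two gains only the condition $L_{\y}(h)=0$, so the same $\y$ remains optimal. But the feasible set is now $\{\ii,-\ii\}$, and $f_{\min}=2>\eta_2=-2$.
\end{example}

\section{Conclusions}
We have derived the rank-two criterion of Wang and Magron from an affine change of variable, a choice of sign in a plane, and interpolation at two points. The sign decides whether the minimizers are real or conjugate. The argument is specific to rank two, since three atoms need not lie on a line. For higher ranks, the operator method of \cite{JM} together with the normality theorem of \cite{Fra,Chi} remains the natural tool.

\end{document}
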